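# The square-root threshold for approximating the minmax relative regret with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximability of minmax relative regret problems in which a feasible solution is a subset of an $n$-element ground set and the weight of each element lies in a given interval. When the problem without uncertainty is polynomially solvable, the absolute regret can be approximated within the factor 2. We show that for the relative regret the best general guarantee is $n^{1/2}$, up to an arbitrarily small change of the exponent. A polynomial algorithm achieves the ratio $O(\sqrt n)$ for every such problem. Unless P = NP, no ratio $n^{1/2-\varepsilon}$ is achievable for the acyclic shortest path problem in which the nodes share $n$ weights and no path meets a weight twice. For the assignment problem with $m$ nodes in each part, the algorithm has ratio $O(\sqrt m)$, and no ratio $m^{1/10-\varepsilon}$ is achievable unless P = NP. The reductions are deterministic and use polynomially bounded positive integer data.

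*Keywords:* Minmax regret optimization; Relative regret; Interval data; Hardness of approximation; Assignment problem

## 1. Introduction

In minmax regret optimization with interval data, a solution is chosen before the weights are known and is then compared with the optimum for the realized weights [12]. The *absolute regret* measures the loss by a difference, and the *relative regret* measures it by a ratio.

Averbakh [2] showed that much of the theory of the first criterion extends to the second. Suppose that the problem without uncertainty is polynomially solvable. Then the worst-case relative regret of a given solution can be computed in polynomial time. An optimal solution can be found in polynomial time if the number $d$ of nondegenerate intervals is logarithmic, and a mixed-integer formulation is available under mild assumptions. He also reduced absolute regret problems to relative regret problems, which gave NP-hardness of the latter for spanning trees, shortest paths and assignments.

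This paper asks whether the analogy extends to approximation. For the absolute regret, an optimal solution under the midpoint scenario is a 2-approximation [10]. Lower bounds for that criterion are therefore constants. Kasperski and Zieliński [11] recently excluded ratios below $4/3$ for assignments, under the Unique Games Conjecture, and ratios up to $1.0025$ for spanning trees. We know of no published superconstant lower bound for the interval data relative regret version of a polynomially solvable subset-type problem. We show that the two criteria are separated by a polynomial factor, and we determine its exponent for the class of problems considered in [2].

In Section 2, we fix the notation.

In Section 3, we round a relaxation of the formulation from [2]. This gives the ratio $O(\sqrt d)$ for every polynomially solvable subset-type problem, and $O(\sqrt m)$ for the $m\times m$ assignment problem.

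In Section 4, we prove the lower bounds, assuming P ≠ NP. In Section 4.1, we show that the relative regret can count the distinct labels in a solution. In Section 4.2, we build networks in which this count is hard to approximate. In Section 4.3, we exclude the ratio $n^{1/2-\varepsilon}$ for a shortest path problem with $n$ shared weights. That problem satisfies both assumptions made in [2] for the mixed-integer formulation. In Section 4.4, we exclude the ratio $m^{1/10-\varepsilon}$ for the ordinary assignment problem.

In Section 5, we discuss the scope of the results.

Several ingredients have precedents. Solving regret relaxations through the problem without uncertainty appears in [14], and rounding at a square-root threshold is a standard device for covering problems; see, e.g., [3,5]. The auxiliary problem of Section 4.2 is the minimum label path problem [9]. The lower bounds for it and its relatives in [3,6,9] are subpolynomial, and the polynomial bounds discussed in [5] rest on an average-case conjecture. We need a polynomial gap together with close control of the number of weights, so we give a direct reduction. Dispersers were used to obtain polynomial gaps by Umans [16] and Zuckerman [17], and hashing was used for monotone minimization problems by Marx [13]. Section 4.3 relies on the explicit constructions of [8,17].

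## 2. Preliminaries

We follow the terminology of [2]. A *subset-type* problem has a ground set $E$, $|E|=n$, and a nonempty family $A$ of nonempty subsets of $E$, the feasible solutions. Each $e\in E$ has an interval $[w_e^-,w_e^+]$ with positive integer endpoints. Put $\delta_e=w_e^+-w_e^-$, and let $d$ be the number of elements with $\delta_e>0$. For a vector $w$ and a set $X$, we write $w(X)=\sum_{e\in X}w_e$. The characteristic vector of $X$ is $\chi_X$, and $[1:k]=\{1,\dots,k\}$.

A scenario $s$ selects a weight from each interval, and $F(s,X)$ is the resulting weight of $X$. Problem OPT($s$) is to minimize $F(s,X)$ over $A$. We call it *polynomially solvable* if it can be solved in polynomial time for all nonnegative rational weights. Let
$$Z(X)=\max_s\max_{Y\in A}\frac{F(s,X)}{F(s,Y)}.$$
The worst-case relative regret of $X$ is $Z(X)-1$.

**Problem RELROB.** Find $X\in A$ that attains $z^*=\min_{X\in A}Z(X)$.

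By [2, Lemma 3(b)], it suffices to consider the scenarios with upper weights on $X\setminus Y$ and lower weights elsewhere. Hence
$$Z(X)=\max_{Y\in A}\frac{w^-(X)+\delta(X\setminus Y)}{w^-(Y)}.\tag{1}$$
If Problem OPT($s$) is polynomially solvable, then $Z(X)$ is computable in polynomial time [2, Lemma 5].

An algorithm has *ratio* $\alpha\ge1$ if it returns $X\in A$ with $Z(X)\le\alpha z^*$. The inequality $Z(X)-1\le\alpha(z^*-1)$ implies this one, so our lower bounds also hold for the objective $Z-1$. The upper bound is extended to that objective in Section 3.3.

## 3. An approximation algorithm for subset-type problems

Throughout this section, Problem OPT($s$) is polynomially solvable. Let $Y_0\in A$ minimize $w^-$, and put
$$R=\{e\in Y_0:\delta_e>0\},\qquad \rho=|R|\le\min\{d,|Y_0|\}.$$
If $\rho=0$, then $Z(Y_0)=1$ by (1), and $Y_0$ is optimal. We therefore assume $\rho\ge1$.

### 3.1. The relaxation

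For $x\in\mathbb R^E_+$, define
$$f(x)=\max_{Y\in A}\frac{\sum_{e\in E}w_e^-x_e+\sum_{e\notin Y}\delta_ex_e}{w^-(Y)}.$$
This function is monotone, positively homogeneous and subadditive, and $f(\chi_X)=Z(X)$ for $X\in A$.

Put $f_e=f(\chi_{\{e\}})$. It is the larger of the numbers $w_e^-/w^-(Y_0)$ and $w_e^+/\min\{w^-(Y):Y\in A,\ e\notin Y\}$, where the second is omitted if all solutions contain $e$. Thus $f_e$ is computable in polynomial time. For a number $\theta$, let
$$A_\theta=\{X\in A: f_e\le\theta\text{ for all }e\in X\},\qquad P_\theta=\operatorname{conv}\{\chi_X:X\in A_\theta\}+\mathbb R^E_+.$$

**Lemma 1.** *A number $\theta$ and a point $x\in P_\theta$ with $\max\{\theta,f(x)\}\le z^*$ can be found in polynomial time.*

**Proof.** We can minimize nonnegative weights over $A_\theta$, or detect that it is empty, by giving large weights to the excluded elements. Hence we can optimize, and therefore separate, over $P_\theta$ in polynomial time [7]. For $x\ge0$ and $\mu\ge0$, the condition $f(x)\le\mu$ is the linear system
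$$\sum_{e\in E}w_e^+x_e\le\sum_{e\in Y}(\mu w_e^-+\delta_ex_e),\qquad Y\in A.$$
It is separated by solving one instance of Problem OPT($s$). The ellipsoid method [7] therefore minimizes $f$ over $P_\theta$ in polynomial time.

Do this for every $\theta\in\{f_e:e\in E\}$ with $A_\theta\neq\emptyset$, and keep the pair with the least value of $\max\{\theta,f(x)\}$. If $X^*$ is optimal for Problem RELROB, then $\theta=\max_{e\in X^*}f_e$ is at most $z^*$ by monotonicity. For this $\theta$, the set $P_\theta$ contains $\chi_{X^*}$, and $f(\chi_{X^*})=z^*$. □

### 3.2. Rounding

**Theorem 1.** *If Problem* OPT($s$) *is polynomially solvable, then Problem* RELROB *has a polynomial algorithm with ratio $1+\lceil\sqrt\rho\,\rceil$. This ratio is at most $1+\lceil\sqrt d\,\rceil$, and at most $1+\lceil\sqrt m\,\rceil$ for the $m\times m$ assignment problem.*

**Proof.** Take $\theta$ and $x$ from Lemma 1, and put $\mu=\max\{\theta,f(x)\}$ and $\kappa=\lceil\sqrt\rho\,\rceil$. Define
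$$c_e=\begin{cases}w_e^-/w^-(Y_0),&e\in Y_0,\\ w_e^+/w^-(Y_0),&e\notin Y_0,\end{cases}\qquad 
p_e=\begin{cases}\max\{0,\,1-\kappa x_e/2\},&e\in R,\\0,&e\notin R.\end{cases}$$
The algorithm returns $X\in A_\theta$ that minimizes $c(X)+\mu p(X)$.

The sum $\sum_ec_ex_e$ is the term of $f(x)$ corresponding to $Y_0$, so it is at most $\mu$. Also, $p_ex_e\le1/(2\kappa)$ for $e\in R$. Since $x\in P_\theta$,
$$c(X)+\mu p(X)\le\sum_{e\in E}(c_e+\mu p_e)x_e\le\mu+\frac{\mu\rho}{2\kappa}\le\mu+\frac{\mu\kappa}2.\tag{2}$$

For $e\notin R$ we have $f_e\le w_e^+/w^-(Y_0)=c_e$. Hence $f(\chi_{X\setminus R})\le c(X)$. For the remaining elements, we use the coordinatewise inequality
$$\chi_{X\cap R}\le\frac\kappa2\,x+\sum_{e\in X\cap R}p_e\chi_{\{e\}}.$$
Since $f_e\le\mu$ for $e\in X$, it gives $f(\chi_{X\cap R})\le\mu\kappa/2+\mu p(X)$. Adding the two bounds and using (2), we obtain $Z(X)\le(1+\kappa)\mu\le(1+\kappa)z^*$. □

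### 3.3. The objective $Z-1$

**Corollary 1.** *If Problem* OPT($s$) *is polynomially solvable, then a solution $X$ with $Z(X)-1\le3(1+\lceil\sqrt\rho\,\rceil)(z^*-1)$ can be found in polynomial time.*

**Proof.** Return the better of two solutions: the one from Theorem 1, and a minimizer $X'$ of $w^-+w^+$. Put $\beta=z^*-1$. If $\beta>1/2$, then $z^*<3\beta$, and the first solution suffices.

For $\beta\le1/2$, we adapt the midpoint argument of [10]. Let
$$\Delta(X,Y)=\max_s\,(F(s,X)-F(s,Y))=w^+(X\setminus Y)-w^-(Y\setminus X).$$
This function satisfies the triangle inequality, and $Z(X)-1=\max_Y\Delta(X,Y)/w^-(Y)$ by (1). Let $X^*$ be optimal. The choice of $X'$ gives $\Delta(X',X^*)\le\Delta(X^*,X')\le\beta w^-(X')$. Thus, for every $Y\in A$,
$$\Delta(X',Y)\le\beta w^-(X')+\beta w^-(Y)\le\beta\Delta(X',Y)+2\beta w^-(Y).$$
Therefore $Z(X')-1\le2\beta/(1-\beta)\le4\beta$. □

## 4. Lower bounds

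### 4.1. Relative regret and the number of labels

An alternative $Y$ with a large lower weight has little influence on (1), because this weight is in the denominator. We use this to confine the decision maker to one part of $A$ and the relevant alternatives to another.

Let $m\ge2$ be an integer. Consider an instance whose elements fall into the following classes.

| Class | Interval |
|---|---|
| labelled | $[1,\,1+m^3]$ |
| neutral | $[1,1]$ |
| toll | $[m^2,m^2]$ |
| risky | $[1,m^6]$ |
| blocked | $[m^6,m^6]$ |

Each labelled element has one label, and different elements may have the same label. A feasible solution is *regular* if it has no risky or blocked element. It is *cheap* if it has no toll or blocked element.

**Lemma 2.** *Suppose that the following conditions hold.*

(a) *Every feasible solution has at most $m$ elements, and every cheap solution has exactly $m$.*

(b) *A cheap solution omits at most one element of each label. For any choice of one element of each label, some cheap solution omits all the chosen elements.*

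(c) *Regular solutions exist, and the least number $\ell^*$ of distinct labels in a regular solution is positive.*

*Then $m^2\ell^*\le z^*\le m^2(\ell^*+1)$.*

**Proof.** Let $X$ be a regular solution with $\ell$ distinct labels. Then $w^-(X)\le m^3$.

If $Y$ is cheap, then $w^-(Y)=m$ and $\delta(X\setminus Y)\le\ell m^3$, with equality for some cheap $Y$. If $Y$ is not cheap, then $w^-(Y)\ge m^2$, and the fraction in (1) is at most $(m^3+m^4)/m^2\le2m^2$. Hence
$$m^2\ell\le Z(X)\le m^2(\ell+1).$$

If $X$ is not regular, it contains an element of upper weight $m^6$ that lies in no regular solution. Taking a regular $Y$ in (1) gives $Z(X)\ge m^6/m^3\ge m^2\ell^*$, since $\ell^*\le m$. □

### 4.2. A labelled network

Our reductions start from the following problem.

**Problem ZEROSUM.** Given nonempty sets $U_1,\dots,U_\nu\subseteq\mathbb F_2^k$ of at most 7 vectors each, decide whether there are $u_i\in U_i$ with $u_1+\dots+u_\nu=0$.

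This problem is NP-hard. Given a 3SAT formula with $\nu$ clauses, introduce one coordinate for each variable and each pair of clauses that contain it. For each satisfying assignment to the variables of clause $i$, put a vector into $U_i$. This vector records the assigned values in the coordinates that involve clause $i$, and is zero elsewhere. A selection sums to zero exactly when the selected assignments agree.

Fix an instance of Problem ZEROSUM. Let $H$ be a vector space over $\mathbb F_2$ with $Q$ elements. Suppose that we have

- $\mathbb F_2$-linear maps $h_y:\mathbb F_2^k\to H$, indexed by a set of $D$ *seeds* $y$;
- $T$ *tests* $\tau\in[1:T]$, each with an $r$-tuple of seeds $(y_{\tau1},\dots,y_{\tau r})$.

Suppose that these satisfy the following conditions for some positive integers $b$, $t$ and $K\ge2$.

**(H1)** Every $P\subseteq\mathbb F_2^k$ with $|P|\le K$ satisfies $\sum_y|h_y(P)|\ge(D-b)|P|$.

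**(H2)** For every set $B$ of at most $2b$ seeds, at most $t$ tests have all their seeds in $B$.

Write $\mathbf h_\tau(u)=(h_{y_{\tau1}}(u),\dots,h_{y_{\tau r}}(u))\in H^r$. We define an acyclic network $N$. Besides a source and a sink, it has the internal nodes
$$(\tau,i,\mathbf a,j),\qquad \tau\in[1:T],\quad i\in[1:\nu],\quad \mathbf a=(a_1,\dots,a_r)\in H^r,\quad j\in[1:r],$$
where only $\mathbf a=0$ is allowed for $i=\nu$. The following arcs are included whenever both ends exist:

- from $(\tau,i,\mathbf a,j)$ to $(\tau,i,\mathbf a,j+1)$;
- from $(\tau,i,\mathbf a,r)$ to $(\tau,i+1,\mathbf a+\mathbf h_\tau(u),1)$, for $u\in U_{i+1}$;
- from $(\tau-1,\nu,0,r)$, or from the source if $\tau=1$, to $(\tau,1,\mathbf h_\tau(u),1)$, for $u\in U_1$;
- from $(T,\nu,0,r)$ to the sink.

The node $(\tau,i,\mathbf a,j)$ receives the label $(i,y_{\tau j},a_j)$.

Thus a source–sink path passes through the tests in order. In each test it selects vectors $u_i\in U_i$ and pays labels for the images of their partial sums. The images of the total sum must vanish. Different tests may use different selections.

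**Lemma 3.** (a) *If the instance of Problem* ZEROSUM *has a solution, then some source–sink path has at most $\nu D$ distinct labels.*

(b) *Otherwise, every source–sink path has at least $b\min\{K,\ T/(7t)-1\}$ distinct labels.*

**Proof.** (a) Use the same solution in all tests. Every label on the resulting path has the form $(i,y,h_y(u_1+\dots+u_i))$.

(b) Let $\Lambda$ be the set of labels on a path. We may assume $|\Lambda|<bK$. Let $\Lambda_i$ consist of the labels in $\Lambda$ that begin with $i$, and $\Lambda_{iy}$ of those that begin with $i,y$. For $\sigma\in\mathbb F_2^k$, put
$$S_i(\sigma)=\{y:(i,y,h_y(\sigma))\in\Lambda\}.$$
Call $\sigma$ *heavy at level $i$* if $|S_i(\sigma)|>2b$. At level 0, declare the zero vector to be the only heavy vector.

First, we count the heavy vectors. Let $P$ be a set of at most $K$ vectors that are heavy at a level $i\ge1$. For every seed $y$,
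$$|\{\sigma\in P:y\in S_i(\sigma)\}|\le|\Lambda_{iy}|+|P|-|h_y(P)|.$$
Indeed, at least $|h_y(P)|-|\Lambda_{iy}|$ values of $h_y$ on $P$ give labels outside $\Lambda$, and each of these values has a preimage in $P$. Summing over $y$ and using (H1), we get $2b|P|\le|\Lambda_i|+b|P|$. Hence $|P|\le|\Lambda_i|/b<K$. In particular, there cannot be $K$ heavy vectors at level $i$. We may therefore take all of them as $P$, and their number is at most $|\Lambda_i|/b$.

Second, no vector $\sigma\ne0$ is heavy at level $\nu$. All labels at this level end with 0, so $y\in S_\nu(\sigma)$ implies $h_y(\sigma)=0$. Condition (H1) for $P=\{0,\sigma\}$ shows that this holds for at most $2b$ seeds.

Now consider a test $\tau$. Fix a selection that generates the part of the path in this test, and let $\sigma_0=0,\sigma_1,\dots,\sigma_\nu$ be its partial sums. For each $i\ge1$, all seeds of $\tau$ lie in $S_i(\sigma_i)$. Since the instance has no solution, $\sigma_\nu\neq0$. Hence there is a first level $i\ge1$ at which $\sigma_i$ is not heavy. Charge $\tau$ to the pair $(i,\sigma_i)$.

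By (H2), each pair is charged at most $t$ times. In a charged pair, $\sigma_i$ is the sum of a heavy vector of level $i-1$ and a vector from $U_i$. There are therefore at most $7(1+|\Lambda|/b)$ charged pairs. Thus $T\le7t(1+|\Lambda|/b)$, which proves (b). □

We will combine Lemmas 2 and 3 as follows. If $N$ has no source–sink path, the instance of Problem ZEROSUM has no solution. Otherwise, we build an instance as in Lemma 2 whose regular solutions have the same label sets as the source–sink paths of $N$. Put
$$G=\frac{b\min\{K,\ T/(7t)-1\}}{\nu D+1}.\tag{3}$$
Suppose that an algorithm returns $X$ with $Z(X)<Gz^*$. Then $Z(X)<Gm^2(\nu D+1)$ holds if and only if the instance of Problem ZEROSUM has a solution. Since $Z(X)$ is computable in polynomial time, we obtain the following.

**Observation.** If the construction takes polynomial time, then a polynomial algorithm with ratio less than $G$ on the constructed instances implies P = NP.

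### 4.3. Shortest paths with shared weights

An instance of the *shortest path problem with shared weights* is an acyclic digraph with a source and a sink that are not adjacent. Each internal node carries an element of $E$. Several nodes may carry the same element, but no source–sink path meets an element twice. The feasible solutions are the element sets of the source–sink paths.

Here Problem OPT($s$) is an ordinary shortest path problem in an acyclic digraph. Moreover, consider the unit source–sink flows, and let $x_e$ be the total flow through the nodes that carry $e$. The resulting vectors $x$ form the convex hull of the characteristic vectors of $A$, and the 0–1 points of this hull are exactly those characteristic vectors. So Assumptions LP and MILP of [2, Section 3.3] hold, with formulations of polynomial size.

To reach the exponent $1/2$, we need both $T$ and $Q$ to be close to $G$, while $r$ remains constant. We use two known constructions.

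**Fact 1** (Guruswami, Umans and Vadhan [8, Theorem 3.3]). *Let $\mathbb F$ be a field with $D$ elements, let $I$ be an irreducible polynomial of degree $k$ over $\mathbb F$, and let $g,M$ be positive integers. For $y\in\mathbb F$ and a polynomial $\sigma$ of degree less than $k$, put*
$$h_y(\sigma)=\big((\sigma^{g^j}\bmod I)(y)\big)_{j=0}^{M-1}\in\mathbb F^M.$$
*Then every set $P$ of at most $g^M$ such polynomials satisfies*
$$\sum_{y\in\mathbb F}|h_y(P)|\ge\big(D-(k-1)(g-1)M\big)|P|.$$

If $D$ and $g$ are powers of 2, these maps are $\mathbb F_2$-linear, as observed by Cheraghchi [4]. In characteristic 2, the field and the polynomial $I$ can be constructed in deterministic polynomial time [15].

**Fact 2** (Zuckerman [17, Theorem 1.9]). *For every integer $c\ge2$ there are constants $\gamma,C>0$, depending only on $c$, with the following property. Let $\varphi=\varphi(T)\in[1/T,1/2]$ be efficiently computable. For every sufficiently large power of two $T$, one can construct in time polynomial in $T$ a list of $T$ tuples such that*

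- *the tuples have a common length $r\le C\log T/\log(1/\varphi)$;*
- *their entries lie in $[1:D']$, where $D'\ge T^\gamma$ is a power of 2;*
- *any $T^{1/c}$ or more members of the list together contain at least $\varphi D'$ distinct entries.*

**Theorem 2.** *Let $0<\varepsilon<1/2$. Unless* P = NP, *Problem* RELROB *for shortest paths with $n$ shared weights has no polynomial algorithm with ratio $n^{1/2-\varepsilon}$. This holds even if all interval endpoints lie in $[1:n^6]$.*

**Proof.** Choose an integer $c\ge3$ with $(c-2)/(2c+3)\ge1/2-\varepsilon$. Take $\gamma$ and $C$ from Fact 2, and choose an integer $M\ge3$ with $\gamma cM\ge c+2$. These constants depend only on $\varepsilon$. Given an instance of Problem ZEROSUM, let $\omega$ be the least power of 2 that is at least $kM$, $\nu$, 32, and a sufficiently large constant depending on $\varepsilon$.

*The maps.* Identify $\mathbb F_2^k$ with the polynomials of degree less than $k$ that have coefficients in $\mathbb F_2$. Fact 1 with $g=\omega^c$ gives (H1) with
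$$D=\omega^{c+2},\qquad Q=\omega^{(c+2)M},\qquad K=\omega^{cM},\qquad b=\omega^{c+1},$$
because $(k-1)(g-1)M\le\omega g$.

*The tests.* Apply Fact 2 with $T=\omega^{cM}$ and $\varphi=4/\omega$. Then $r\le2CcM$, which is a constant. Since $D'\ge T^\gamma\ge D$, the number $D$ divides $D'$. Identify the seeds with the residues modulo $D$, and reduce all entries modulo $D$. A set of at most $2b=2D/\omega$ seeds has at most $2D'/\omega<\varphi D'$ preimages. Hence (H2) holds with $t=T^{1/c}=\omega^M$.

The network $N$ has at most $T\nu rQ^r$ internal nodes, so it can be built in polynomial time. By (3),
$$G\ge\frac{\omega^{c+1}\,\omega^{(c-1)M}/8}{2\omega^{c+3}}=\frac{\omega^{(c-1)M-2}}{16}>\omega^{(c-2)M}.\tag{4}$$

*The ground set.* Let the node $(\tau,i,\mathbf a,j)$ carry the element $(\tau,i,j,a_j)$. This element is labelled, and its label is that of the node, namely $(i,y_{\tau j},a_j)$. A source–sink path visits one node for each triple $(\tau,i,j)$, so it meets no element twice.

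Let $n_0\le T\nu rQ$ be the number of labelled elements, and put $m=n_0+1$. Add one toll element, one risky element, and one neutral element for each label. Assign the intervals of Section 4.1. For large $\omega$,
$$n\le2n_0+2\le2r\,\omega^{(2c+2)M+1}+2\le\omega^{(2c+3)M}.\tag{5}$$

*The digraph.* It consists of two parallel branches between the source and the sink. The first branch begins with a node that carries the toll element. This node takes the place of the source of $N$, and the branch continues through $N$.

The second branch begins with a node that carries the risky element, and continues with one stage for each label $\lambda$. The stage has one chain of nodes for each element $e$ with label $\lambda$. This chain carries the neutral element of $\lambda$ and all elements with label $\lambda$ other than $e$. A path traverses an arbitrary single chain in each stage.

The regular solutions are those of the first branch, and they have at most $m$ elements. The cheap solutions are those of the second branch. They have exactly $m$ elements and omit one arbitrarily chosen element of each label. Thus Lemma 2 applies whenever $N$ has a source–sink path.

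By (4), (5) and the choice of $c$, we have $n^{1/2-\varepsilon}<G$. The Observation completes the proof. □

Since $\rho\le d\le n$, we obtain the following from Theorems 1 and 2 and Corollary 1.

**Corollary 2.** *Assume* P ≠ NP. *Then $1/2$ is the least exponent $\eta$ such that Problem* RELROB *has a polynomial algorithm with ratio $O(n^\eta)$ for every polynomially solvable subset-type problem. The same holds with $d$ in place of $n$, and with the objective $Z-1$ in place of $Z$.*

### 4.4. The assignment problem

In the assignment problem, every node of $N$ needs its own edges. We therefore choose the maps and the tests so that the whole network is small. Facts 1 and 2 are not needed here.

**Lemma 4.** *Let $\omega\ge\max\{k,8\}$ be a power of 2. Maps and tests that satisfy* (H1) *and* (H2) *with*
$$D=Q=\omega^4,\quad b=\omega^3,\quad K=\lceil\omega^3/k\rceil,\quad r=3,\quad T=\omega^8,\quad t=20\omega^5$$
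*can be constructed in time polynomial in $\omega$.*

**Proof.** Let both $H$ and the set of seeds be the field with $\omega^4$ elements. Let $h_y(\sigma)$ be the value at $y$ of the polynomial with coefficient vector $\sigma$. Two distinct vectors have equal images for fewer than $k$ seeds. Hence, for $|P|\le K\le2\omega^3/k$,
$$\sum_y\big(|P|-|h_y(P)|\big)\le k\binom{|P|}2\le b|P|.$$
This is (H1).

Put $q=\omega^2$, and identify the seeds arbitrarily with the points of $\mathbb F_q^2$. Call $(\xi,\zeta)$ and $(\xi',\zeta')$ neighbors if $\zeta+\zeta'=\xi\xi'$; a point may be its own neighbor. Each point has $q$ neighbors, and two distinct points have at most one common neighbor. The tests are the triples $(y,y',y'')$ in which $y'$ and $y''$ are neighbors of $y$. There are $q^4=\omega^8$ of them.

Let $|B|\le2\omega^3$, and let $n_y$ be the number of neighbors of $y$ in $B$. Then $\sum_yn_y=q|B|$ and $\sum_yn_y^2\le q|B|+|B|^2$. It follows that $\sum_y(n_y-|B|/q)^2\le q|B|$. The number of tests with all seeds in $B$ is therefore
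$$\sum_{y\in B}n_y^2\le2q|B|+\frac{2|B|^3}{q^2}\le4\omega^5+16\omega^5.$$
This is (H2). □

**Theorem 3.** *Let $0<\varepsilon<1/10$. Unless* P = NP, *Problem* RELROB *for the assignment problem on the complete bipartite graph with $m$ nodes in each part has no polynomial algorithm with ratio $m^{1/10-\varepsilon}$. This holds even if all interval endpoints lie in $[1:m^6]$.*

**Proof.** Given an instance of Problem ZEROSUM, let $\omega$ be the least power of 2 with $\omega\ge\max\{k,8\}$ and $\omega^{20\varepsilon}>800k\nu^2$. It is polynomially bounded in $k$ and $\nu$. Build $N$ from Lemma 4. This network has at most $3\nu\omega^{20}$ internal nodes. Since $T/(7t)-1\ge\omega^3/200$, formula (3) gives
$$G\ge\frac{\omega^2}{400k\nu}.\tag{6}$$

We represent paths by matchings through the classical node-splitting device (compare [1]), and add edges that supply the cheap solutions. Each internal node $v$ of $N$ gives four nodes $v_1,v_2,v_3,v_4$. Each label $\lambda$ gives two nodes $\lambda',\lambda''$. The source $o$ gives one node $o_4$, and the sink $\bar o$ gives one node $\bar o_1$.

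One part of the bipartite graph consists of $\bar o_1$ and all nodes $v_1,v_3,\lambda'$. The other consists of $o_4$ and all nodes $v_2,v_4,\lambda''$. The parts have the same size $m\le10\nu\omega^{20}$. The edges are classified as follows.

| Class | Edges |
|---|---|
| labelled | $\{v_2,v_3\}$, with the label of $v$ |
| neutral | $\{\lambda',\lambda''\}$ |
| toll | $\{v_1,v_2\}$ and $\{v_3,v_4\}$; also $\{u_4,v_1\}$ for every arc $(u,v)$ of $N$ |
| risky | $\{v_1,v_4\}$ and $\{o_4,\bar o_1\}$; also $\{\lambda',v_2\}$ and $\{v_3,\lambda''\}$, where $\lambda$ is the label of $v$ |
| blocked | all other edges |

A regular matching contains every neutral edge. For each internal node $v$, it contains either both $\{v_1,v_2\}$ and $\{v_3,v_4\}$, or the labelled edge $\{v_2,v_3\}$. In the second case, $v_1$ and $v_4$ are matched along an arc entering $v$ and an arc leaving $v$. One arc leaving the source and one arc entering the sink are also used. Since $N$ is acyclic, the arcs used form a single source–sink path, and the labelled edges of the matching correspond to its internal nodes. Conversely, every source–sink path gives a regular matching.

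Suppose that a cheap matching omits an edge $\{v_2,v_3\}$ with label $\lambda$. Then it must match $v_2$ with $\lambda'$. Hence it omits at most one edge of each label. Conversely, choose one node $v$ for each label $\lambda$, and take the edges $\{\lambda',v_2\}$ and $\{v_3,\lambda''\}$. Add the labelled edges of all other nodes, all edges $\{v_1,v_4\}$, and $\{o_4,\bar o_1\}$. This is a cheap perfect matching that omits the chosen labelled edges.

All perfect matchings have $m$ edges, so Lemma 2 applies whenever $N$ has a source–sink path. By (6) and the choice of $\omega$,
$$m^{1/10-\varepsilon}\le2\nu\,\omega^{2-20\varepsilon}<\frac{\omega^2}{400k\nu}\le G.$$
The Observation completes the proof. □

## 5. Some concluding remarks

### 5.1. Comparison with the absolute regret

Theorem 2 of [2] reduces the absolute regret problem to the relative regret problem. Our lower bounds show that, unless P = NP, no reduction in the opposite direction can preserve approximation ratios up to a constant factor, even for assignments. The separation requires values of $z^*$ that are not close to 1. In our instances $z^*$ is polynomially large, whereas for $z^*\le3/2$ the proof of Corollary 1 gives the ratio 4 even for the objective $Z-1$.

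### 5.2. The scope of the exponent $1/2$

Theorem 2 is tight in terms of the number of weights and the number of nondegenerate intervals. The size of its digraph is polynomial in $n$, with a degree that depends on $\varepsilon$. So the theorem does not give the exponent $1/2$ in terms of the number of nodes, and it does not cover the shortest path problem in which every arc has its own weight. For the assignment problem, assuming P ≠ NP, the best exponent of $m$ lies between $1/10$ and $1/2$. We leave its exact value open.
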